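# Exact limits of ancestry localization under an unknown stationary covariance on a lattice, with an application to the Freiman dimension of random sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhaskar, Javanmard, Courtade and Tse infer geographic ancestry in a model where allele frequencies have a stationary covariance of unspecified form. We determine how much any method can extract from that assumption on an $L\times L$ lattice of demes, either a square or a torus of prime side. About $n$ individuals are sampled at random, with $n^3/L^2\to\lambda$, and a fraction $\theta\in(0,1)$ have known origins. The unknown covariance is required to take different values at different lags, up to sign.

For all but countably many $\lambda$, the minimax fraction of individuals that can be located converges to a number $\alpha(\lambda,\theta)$ given by a variational formula. With enough SNPs, a polynomial-time algorithm assigns this fraction to their exact demes. In the worst case, no estimator places a larger fraction even within distance $o(L)$, however many SNPs it is given. When 20% of the origins are known, $\alpha$ is discontinuous in $\lambda$. On the torus it jumps from about 23% to about 93%. The proof also determines, to first order, the Freiman dimension of a random subset of density $cN^{-2/3}$ in a cyclic group of prime order $N$, for every $c>0$.

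## 1 Introduction

Genotypes say a great deal about where a person's ancestors lived, and the leading principal components of European samples reproduce much of the map of Europe (Novembre et al., 2008). Model-based methods treat each allele frequency as a function of space, usually drawn from a parametric family (Wasser et al., 2004; Yang et al., 2012). Bhaskar et al. (2016) proposed a model in which the frequencies are only required to be second-order stationary. Their algorithm GAP keeps the genetic distances below a threshold, converts them to spatial distances through a Taylor expansion, and calibrates the resulting map on the known origins of 20% of the sample. They bound the error of the estimated covariances, but do not determine how well the locations can be estimated in their model.

Earlier theory relies on more information than stationarity provides. A smooth deformation of a stationary field is identifiable, under regularity conditions, when the covariance is known on a whole domain (Perrin and Senoussi, 2000). For finite samples, recovery is understood when the data are noisy distances (Javanmard and Montanari, 2013) or a monotone function of distance (Huang et al., 2026). Feldman and Rosset (2026) analyze principal components in a Wright–Fisher model on a lattice. Stationarity by itself says only that pairs with equal displacements have equal covariances. Radio astronomers use such repeated displacements to calibrate arrays (Liu et al., 2010).

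In this work, we find the exact value of that information for localization on a lattice, among covariances that distinguish different lags. Two equal displacements form a parallelogram, which gives a linear equation in the unknown locations. We show that solving these equations is asymptotically minimax optimal, and we compute how many individuals they determine.

The solutions of the equations are known in additive combinatorics as Freiman homomorphisms. Improving on Fiz Pontiveros (2013), Conlon and Gowers (2017) proved that they are all affine on a random subset of an abelian group of order $N$ at density $C(\log N)^{1/3}N^{-2/3}$. They also noted that an approximate version holds at density $CN^{-2/3}$. Lou et al. (2026, Appendix C) study the dimension of the solution space for sparse random sets. We obtain its limit at every constant multiple of $N^{-2/3}$, which to our knowledge is new.

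On the torus the answer agrees with the rank formula for sparse matrices with independent rows (Coja-Oghlan et al., 2020). That theorem does not apply here, because the sampled points determine all the equations. We adapt its pinning method, which goes back to Montanari (2008), using a sampling argument from locally decodable codes (Katz and Trevisan, 2000).

## 2 Methods

### 2.1 Model

The habitat $\Omega$ is the square $\{1,\dots,L\}^2$, or the torus $\mathbb Z_L^2$ with $L$ an odd prime. Let $N=|\Omega|$. Each site is sampled independently with probability $\pi=n/N$, and $A$ denotes the sampled set. One individual comes from each sampled site. The individuals are listed in uniformly random order, with locations $z_1,\dots,z_m$. Each is independently an *anchor*, whose location is revealed, with probability $\theta$. Throughout,
$$L\to\infty,\qquad n^3/N\to\lambda\in(0,\infty).$$

The genotypes follow Bhaskar et al. (2016). The frequency fields $q_1,\dots,q_p$ are independent, have unknown constant means $\mu_\ell$, and satisfy
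$$\operatorname{Cov}(q_\ell(z),q_\ell(z'))=\eta(z-z')$$
for an unknown function $\eta$. Given the fields and locations, the genotypes $X_{i\ell}\sim\mathrm{Binomial}(2,q_\ell(z_i))$ are independent. A model is *logistic-Gaussian* if $q_\ell=1/(1+e^{G_\ell})$ for stationary Gaussian fields $G_\ell$, as in their simulations.

We call the model *$\Delta$-separated* if
$$|\eta(h)-\eta(h')|\ge\Delta\quad\text{for all nonzero }h,h'\in\Omega-\Omega\text{ with }h'\ne\pm h .$$
On the square, a strictly decreasing function of a quadratic form with rationally independent coefficients is separated for some $\Delta>0$. An exactly isotropic covariance is not.

An estimator $\hat z$ sees the genotypes and the anchors' locations. Its accuracy at tolerance $\rho$ is
$$\mathrm{Acc}_\rho=\frac1n\,\mathbb E\,\#\{i:\|\hat z_i-z_i\|\le\rho L\}.$$

### 2.2 Algorithm

Let $\mathbb F$ be $\mathbb Q$ on the square and $\mathbb Z_L$ on the torus. Given $\Delta$, the algorithm has three steps.

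(1) Compute $\hat c_{ij}=\frac1{4p}\sum_\ell X_{i\ell}X_{j\ell}$ for $i\ne j$. Declare two pairs *tied* if their values differ by less than $\Delta/2$.

(2) For $i\ne j$ and $k,l\notin\{i,j\}$, record the equation $z_i+z_j=z_k+z_l$ if $\{i,k\}$ is tied with $\{j,l\}$ and $\{i,l\}$ is tied with $\{j,k\}$.

(3) Substitute the anchors' locations and solve the equations over $\mathbb F$. Report every location that is uniquely determined, and place the other individuals arbitrarily.

To describe the output, let $\mathcal K(A)$ be the space of functions $f:A\to\mathbb F$ that vanish at the anchors and satisfy
$$f(a)+f(b)=f(c)+f(d)\quad\text{whenever }a+b=c+d\text{ in }A.\tag{1}$$
Write $\nu=\dim\mathcal K(A)$. A site is *frozen* if every $f\in\mathcal K(A)$ vanishes there, and $F$ is the set of frozen sites. When the equations are recorded correctly, step (3) determines exactly the locations in $F$.

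## 3 Results

### 3.1 The limit of localization

Let $\bar\Omega$ be the unit square or unit torus, and let $\langle\cdot\rangle$ denote the average over it. For measurable $\phi:\bar\Omega\to[0,1]$, extended by zero outside the square, set
$$T\phi(x)=\iint\phi(u)\phi(v)\phi(u+v-x)\,du\,dv,\qquad Q(\phi)=\langle\phi\,T\phi\rangle .$$
Define
$$\Psi(\phi)=\langle\sigma(\phi)\rangle-\frac\lambda8\big(Q(1)-Q(\phi)\big),\qquad \sigma(y)=(1-y)\Big(1+\log\frac{1-\theta}{1-y}\Big),\tag{2}$$
with $\sigma(1)=0$. Let $V(\lambda,\theta)=\max\Psi$.

We call $\lambda$ *critical* if the maximizer is not unique. For each $\theta\in(0,1)$ there are at most countably many critical values (Lemma 1). At the other values, put $\alpha(\lambda,\theta)=\langle\phi\rangle$, where $\phi$ is the maximizer.

**Theorem 1.** *Fix $\theta\in(0,1)$ and a noncritical $\lambda$, and let $\rho\to0$.*

*(a) For every number of SNPs and every estimator, there is a logistic-Gaussian model that is $10^{-3}N^{-2}$-separated and under which $\mathrm{Acc}_\rho\le\alpha(\lambda,\theta)+o(1)$.*

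*(b) If $p\ge24\Delta^{-2}\log n$, the algorithm has $\mathrm{Acc}_0\ge\alpha(\lambda,\theta)-o(1)$, uniformly over $\Delta$-separated models.*

*(c) In the family of models used for (a), let $\tau$ be a deterministic threshold that retains a fraction $o(1)$ of the lags. Suppose an estimator sees only the anchors and those exact genetic distances $(\eta(0)-\eta(z_i-z_j))^{1/2}$ that are at most $\tau$. Then $\mathrm{Acc}_\rho\le\theta+o(1)$ under some model in the family.*

Thus, when $\Delta\le10^{-3}N^{-2}$ and $p\ge24\Delta^{-2}\log n$, the minimax accuracy converges to $\alpha$ at every vanishing tolerance, including zero. Part (c) concerns the thresholding step of GAP and holds whichever embedding method follows it. By contrast, $\alpha\to1$ as $\lambda\to\infty$.

### 3.2 A discontinuous transition

**Theorem 2.** *(a) On the torus the maximizers of $\Psi$ are constant, so $\alpha$ is the maximizer of*
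$$\psi(a)=\sigma(a)-\tfrac\lambda8(1-a^4),\qquad 0\le a\le1 .\tag{3}$$
*If $0<\theta<1-e^{2/3}/3\approx0.351$, then $\alpha$ has exactly one jump as a function of $\lambda$. For all other $\theta\in(0,1)$ it is continuous.*

*(b) On the square with $\theta=1/5$, there is $\lambda_c\in[9.6,14.5]$ such that $\alpha<1/4$ for noncritical $\lambda<\lambda_c$, and $\alpha>1/3$ for noncritical $\lambda>\lambda_c$.*

Evaluating (3) numerically at $\theta=1/5$ puts the jump on the torus at $\lambda\approx6.00$, from $0.228$ to $0.926$. Just below this sample size, the best method adds less than three percentage points to the anchors it was given.

### 3.3 Application to the Freiman dimension of random sets

Theorem 1 rests on the next result. Here we also allow $\Omega=\mathbb Z_N$ with $N$ prime, in which case $\bar\Omega$ is the circle.

**Theorem 3.** *Let $\theta\in[0,1)$ and $\lambda\in(0,\infty)$. Let $\mathbb F$ be any field, possibly depending on $N$. Then $\nu/n\to V(\lambda,\theta)$ in mean and in probability.*

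When $\theta=0$ and $\mathbb F=\mathbb Q$, the number $\nu-1$ is the Freiman dimension of $A$. For a random subset of $\mathbb Z_N$ of density $cN^{-2/3}$, we obtain
$$\frac{\dim_{\rm Freiman}A}{|A|}\longrightarrow\max_{0\le a\le1}\Big\{(1-a)\big(1-\log(1-a)\big)-\frac{c^3}8(1-a^4)\Big\}.$$
The limit equals the naive count $1-c^3/8$ until $c^3/8\approx0.977$, and exceeds it afterwards. This constant is also the satisfiability threshold of random 4-XORSAT (Pittel and Sorkin, 2016).

## 4 Discussion

We have determined the best worst-case accuracy of localization on a lattice when the covariance is known only to be stationary and separated. The relevant sample size has order $L^{2/3}$, at which neighbouring samples are typically of order $n$ demes apart.

The result is an information limit and not a practical proposal. The algorithm relies on exact lattice coincidences, and it needs very many SNPs when $\Delta$ is small. The covariances in the lower bound do not decay with distance across the habitat, so the bound does not conflict with the simulations of Bhaskar et al. (2016). It shows that any better guarantee must come from a further assumption, such as decay or quantitative smoothness. We have not determined the accuracy at critical $\lambda$ or the number of jumps on the square.

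# Supplementary Information

## §1 The variational problem

For functions on $\Omega$, we write $\langle\cdot\rangle$ for the average over $\Omega$. We define $T_N,Q_N,\Psi_N$ by replacing each integral with such an average. The following facts hold both on $\Omega$ and on $\bar\Omega$.

Up to normalization, $Q$ is the fourth power of the $L^4$ norm of the Fourier transform. It is therefore convex, and its gradient at $g$ is $4Tg$. Hence
$$Q(\phi)\ge4\langle\phi\,Tg\rangle-3Q(g).\tag{4}$$

For $b\ge0$, the function $\sigma(y)+by$ has maximum $(1-\theta)e^{-b}+b$, attained only at $y=1-(1-\theta)e^{-b}$. With $b=\frac\lambda2Tg$, define
$$\Phi(g)=\big\langle(1-\theta)e^{-b}+b\big\rangle-\frac\lambda8Q(1)-\frac{3\lambda}8Q(g),$$
and define $\Phi_N$ likewise. Then
$$\Psi(g)\le\Phi(g)\le\sup\Psi .\tag{5}$$
The first inequality follows by taking $y=g$. The second follows by taking the optimal $y$ and applying (4).

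A product of nonnegative coordinates is supermodular, so
$$\Psi(\phi\vee\phi')+\Psi(\phi\wedge\phi')\ge\Psi(\phi)+\Psi(\phi').\tag{6}$$
Call $\sup\Psi-\Psi(\phi)$ the *deficit* of $\phi$. By (6), the deficit of a pointwise maximum or minimum is at most the sum of the deficits.

On the unit square, $T1(x)=\prod_{i=1}^2\big(\frac12+x_i(1-x_i)\big)\in[\frac14,\frac9{16}]$ and $Q(1)=\frac49$.

**Lemma 1.** *(i) $\Psi$ has a maximizer. If it is unique, every maximizing sequence converges to it in $L^1$.*

*(ii) Every maximizer satisfies $\phi=1-(1-\theta)\exp(-\frac\lambda2T\phi)$ almost everywhere.*

*(iii) Let $\theta>0$. If $\phi,\phi'$ are maximizers at $\lambda<\lambda'$, then $\phi\le\phi'$. At most countably many $\lambda$ are critical.*

*Proof.* From any maximizing sequence, extract a subsequence $\phi_j$ with summable deficits. By (6) and dominated convergence, $\limsup\phi_j$ and $\liminf\phi_j$ are both maximizers. This gives (i). Part (ii) is the equality case of the first inequality in (5).

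For (iii) we use the comparison argument of Topkis (1978). By (6) and optimality,
$$0\ge\Psi_{\lambda'}(\phi\vee\phi')-\Psi_{\lambda'}(\phi')\ge\Psi_{\lambda'}(\phi)-\Psi_{\lambda'}(\phi\wedge\phi')\ge\frac{\lambda'-\lambda}8\big(Q(\phi)-Q(\phi\wedge\phi')\big).$$
Since $\phi\ge\theta$, the last difference is at least $\frac{\theta^3}4\langle\phi-\phi\wedge\phi'\rangle$. Hence $\phi\le\phi'$.

At a critical value, the minimum and maximum of two different maximizers are maximizers with different means. The open intervals between these means are disjoint for different $\lambda$, so there are at most countably many. ∎

**Lemma 2.** *$\max\Psi_N\to V$. On the torus and the circle, all maximizers are constant.*

*Proof.* In a group, the inequality of arithmetic and geometric means gives $Q(\phi)\le\langle\phi^4\rangle$, with equality only for constants. Both maxima therefore equal $\max\psi$.

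On the square, Riemann sums for continuous $\phi$ give $\liminf\max\Psi_N\ge V$. Conversely, let $g$ maximize $\Psi_N$, and put $g_r(x)=\max_{\|u\|_\infty\le r}g(x+u)$ for $x\in\Omega$. Each translate has deficit $O(r/L)$, so $g_r$ has deficit $O(r^3/L)$.

Let $R=\lfloor L^{1/4}\rfloor$. Some $r<R$ satisfies $\langle g_{r+1}-g_r\rangle\le1/R$. For $\|u\|_\infty\le1$ we have $g_r(\cdot\pm u)\le g_{r+1}$, and hence $\langle|g_r(\cdot+u)-g_r|\rangle=O(1/R)$.

Set $\phi(x)=g_r(\lceil Lx\rceil)$. The point $\lceil L(u+v-x)\rceil$ differs from $\lceil Lu\rceil+\lceil Lv\rceil-\lceil Lx\rceil$ by at most one in each coordinate. It follows that $\Psi(\phi)=\Psi_N(g_r)+O(1/R)=\max\Psi_N-o(1)$. ∎

### Proof of Theorem 2

Let $w(a)=a^{-3}\log\frac{1-\theta}{1-a}$, so that $\psi'(a)=a^3(\lambda/2-w(a))$. On $[\theta,1)$, the derivative $w'$ has the sign of
$$\frac a{1-a}-3\log\frac{1-\theta}{1-a}.$$
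This expression is positive at $\theta$ and near $1$. It decreases for $a<2/3$ and increases for $a>2/3$. Its value at $2/3$ is negative exactly when $\theta<1-e^{2/3}/3$.

(a) If that value is nonnegative, $w$ is strictly increasing, and $\alpha=w^{-1}(\lambda/2)$ is continuous. Otherwise $w$ decreases on exactly one open interval, which contains no local maximum of $\psi$. On each side of that interval, $w(a)=\lambda/2$ has at most one solution, and it depends continuously on $\lambda$. The maximizer lies on the left for small $\lambda$ and on the right for large $\lambda$. By Lemma 1(iii), it changes sides exactly once.

(b) Let $\phi$ be a maximizer at $\lambda\le14.5$, and let $a=\|\phi\|_\infty$. Lemma 1(ii) gives $w(a)\le9\lambda/32<4.08$. Both $w(0.25)$ and $w(0.45)$ exceed $4.11$, and $w$ has no local minimum between these points. So either $a<1/4$ or $a>0.45$.

In the second case we use $T\phi\le a\langle\phi\rangle^2$. Since $a^2w(a)$ is increasing,
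$$\langle\phi\rangle^2\ge\frac2\lambda\,a^2w(a)\ge\frac{2\times0.83}{14.5}>\frac19 .$$

The minimum of $w$ on $[0.45,1)$ is $2.704\ldots$, so the second case requires $\lambda>9.6$. At $\lambda=14.5$ the first case is impossible, because it would give
$$\Psi(\phi)\le\frac45-\frac{14.5}{18}\cdot\frac{255}{256}<0=\Psi(1).$$
Lemma 1(iii) completes the proof. ∎

## §2 Proof of Theorem 3

A *parallelogram* is a set of four distinct sites satisfying $a+b=c+d$ in some order. The other nontrivial equations in (1) come from three-term progressions. Their expected number is $O(N^2\pi^3)=O(1)$, so we omit them throughout this section.

We repeatedly use the fact that adding sites, anchors or equations never unfreezes a site. We also use the following counts, uniform in $g:\Omega\to[0,1]$ and in $x$, where $e$ ranges over parallelograms:
$$\pi^4\sum_e\prod_{y\in e}g(y)=\frac{\lambda n}8Q_N(g)+o(n),\qquad \pi^3\sum_{e\ni x}\ \prod_{y\in e\setminus x}g(y)=\frac\lambda2T_Ng(x)+o(1).\tag{7}$$

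### Step (1): Lower bound by interpolation

We use the interpolation method of Franz and Leone (2003). Fix $\phi:\Omega\to[0,1]$ and let $b=\frac\lambda2T_N\phi$. At time $t\in[0,1]$, keep each equation independently with probability $t$, and make a sampled site $x$ an anchor with probability $1-(1-\theta)e^{-(1-t)b(x)}$. Let $H(t)$ be the expected dimension, and let $g_t(x)=\mathbb P(x\text{ is frozen}\mid x\in A)$.

Making a site an anchor lowers the dimension by one exactly when the site is not frozen. The anchor probabilities therefore contribute $n\langle b(1-g_t)\rangle$ to $H'(t)$.

The equation of $e$ lowers the dimension by at most one, and has no effect if its four sites are frozen without it. Given $e\subseteq A$, a site $y\in e$ is frozen without this equation with probability at least $g_t(y)-\pi^3$. These four events are increasing. By Harris's inequality, they all occur with probability at least $\prod_{y\in e}g_t(y)-4\pi^3$. Using (7) and then (4),
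$$\frac{H'(t)}n\ge\langle b(1-g_t)\rangle-\frac\lambda8\big(Q_N(1)-Q_N(g_t)\big)-o(1)\ge\langle b\rangle-\frac\lambda8Q_N(1)-\frac{3\lambda}8Q_N(\phi)-o(1).$$
Since $H(0)=n\langle(1-\theta)e^{-b}\rangle$, integration gives $\mathbb E\nu/n\ge\Phi_N(\phi)-o(1)$, uniformly in $\phi$. By (5) and Lemma 2, $\liminf\mathbb E\nu/n\ge V$.

### Step (2): Most sites are regular

For $x\in\Omega$, write $A^x=A\setminus\{x\}$. A *triple at $x$* is a subset of $A^x$ that forms a parallelogram with $x$. Let $D_x$ be the number of these triples and $Y_x$ their union.

For $a\in A^x$, let $v_a$ be the functional $f\mapsto f(a)$ on $\mathcal K(A^x)$. A *circuit* is a minimal set of sites whose functionals are linearly dependent. We call $x$ *regular* if the following conditions hold.

- **(R1)** The triples at $x$ are pairwise disjoint.
- **(R2)** Every $y\in Y_x$ that is frozen in $A^x$ remains frozen when $Y_x\setminus\{y\}$ is deleted.
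- **(R3)** A circuit with at most one site outside $Y_x$ has at most one site in $Y_x$.

All these notions are independent of whether $x$ is sampled or is an anchor.

**Lemma 3.** *Uniformly in $x$, $\mathbb ED_x^k=O_k(1)$, and (R1) fails with probability $O(1/n)$. With probability $1-o(1)$, we have $|A|\le2n$, and any two distinct sites lie together in $Y_x$ for only $O(n^{5/4})$ sites $x$ satisfying (R1).*

*Proof.* For $t$ in the ambient group, let $R_t$ count the three-element subsets of $A$ with $\pm a\pm b\pm c=t$ for some signs. Then $D_x\le R_x$.

Choose $k$ such subsets in turn. A subset with $j\ge1$ new sites has $O_k(N^{j-1})$ choices, and $N^{j-1}\pi^j=O(n^{j-3})$. A subset with no new site has $O_k(1)$ choices. This proves $\mathbb ER_t^k=O_k(1)$. With $k=2$, it also gives the bound for (R1).

Taking $k=13$ and a union bound over $O(N)$ values, we get $\max_tR_t\le n^{1/4}$ with probability $1-o(1)$. Two sites $y,y'$ share a triple for at most $3|A|$ sites $x$. If they lie in disjoint triples, then
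$$x=\pm y\pm a\pm b=\pm y'\pm c\pm d$$
with $a,b,c,d$ distinct. Once $d$ and the signs are chosen, there are $O(n^{1/4})$ choices for the rest. ∎

**Lemma 4.** *There are $\pi'=(1+o(1))\pi$ and $\theta'=\theta+o(1)$ for which the expected number of irregular sites of $\Omega$ is $o(N)$.*

*Proof.* Let $\delta=1/\log n$, $\pi_j=\pi(1-\delta)^{-j}$ and $1-\theta_j=(1-\theta)(1-\delta)^j$. Let $m_j$ be $\mathbb E|F|$ at the parameters $(\pi_j,\theta_{j+1})$. By telescoping, some $1\le j\le\lceil\delta^{-1/2}\rceil$ has $m_j-m_{j-1}=O(n\sqrt\delta)$. Take $(\pi',\theta')=(\pi_j,\theta_j)$.

Let $W$ contain each site of $A$ independently with probability $\delta$. Let $F^+$ be the frozen set after the sites of $W$ are made anchors, and $F^-$ the frozen set after they are deleted. Then $F^-\subseteq F\subseteq F^+$, and
$$\mathbb E|F^+\setminus F^-|=m_j-m_{j-1}=o(n).\tag{8}$$

Fix a sample satisfying the last assertion of Lemma 3, and let $K=\sqrt{\log n}$. Call $x$ *bad* if it is irregular, is not in $A$, satisfies (R1), and has $D_x\le K$. By Lemma 3, it suffices to show that there are $o(N)$ bad sites with probability $1-o(1)$. For bad $x$ we have $A^x=A$, so the functionals $v_a$ do not depend on $x$. A site belongs to $F^+$ exactly when its functional is spanned by those of $W$.

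We use one observation twice. Given at least $c\,n^{1/4}/K$ disjoint subsets of $A$ of size at most $3K$, with $c>0$ constant, one of them lies in $W$ except with probability $\exp(-n^{1/4-o(1)})$. This holds because $\delta^{3K}=n^{-o(1)}$.

For each bad $x$ that violates (R3), choose a violating circuit $C$. Choose also distinct sites $y,y'\in C\cap Y_x$ and a site $a\in C\setminus\{y\}$ with $C\subseteq Y_x\cup\{a\}$. No site of $C$ is frozen, since $|C|\ge2$. Call the pair $(y,a)$ *popular* if at least $n^{3/2}$ bad sites choose it.

For a popular pair, Lemma 3 and greedy selection give order $n^{1/4}/K$ such sites $x$ with disjoint sets $Y_x\setminus\{y\}$. For each of them, $v_a$ is spanned by the functionals of $Y_x$. By the observation and a union bound, with probability $1-o(1)$,
$$v_a\in\operatorname{span}\{v_u:u\in W\cup\{y\}\}\quad\text{for every popular pair }(y,a).\tag{9}$$

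Now assign to each bad $x$ an *owner* in $Y_x$ and a set $P_x$.

- If (R3) holds, then (R2) fails at some $y$. The owner is $y$, and $P_x=Y_x\setminus\{y\}$.
- If (R3) fails and $(y,a)$ is not popular, the owner is $y$, and $P_x=(Y_x\cup\{a\})\setminus\{y\}$.
- If (R3) fails and $(y,a)$ is popular, the owner is $y'$, and $P_x=Y_x\setminus\{y'\}$.

Suppose that (9) holds and $P_x\subseteq W$. Then the owner belongs to $F^+\setminus F^-$. In the first case it lies in $F\setminus F^-$. In the other two cases the rest of the circuit is spanned by $W$, so the owner lies in $F^+\setminus F$. The third case uses $y\in P_x$ together with (9).

Among the bad sites with a given owner, any fixed site lies in $O(n^{3/2})$ of the sets $P_x$. An owner of at least $n^{7/4}$ bad sites therefore has order $n^{1/4}/K$ disjoint sets $P_x$. By the observation, with probability $1-o(1)$ every such owner belongs to $F^+\setminus F^-$.

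Each site lies in $Y_x$ for at most $3|A|^2$ sites $x$. So the number of bad sites is at most
$$|A|\,n^{7/4}+3|A|^2\,|F^+\setminus F^-|.$$
By (8) and $n^3=O(N)$, this is $o(N)$ with probability $1-o(1)$. ∎

Passing to $(\pi',\theta')$ adds $o(n)$ sites, anchors and equations in expectation. It therefore changes $\mathbb E\nu$ by $o(n)$. It also changes $\Phi_N$ uniformly by $o(1)$. We use these parameters in Steps (3) and (4), and drop the primes.

### Step (3): Counting independent equations

A parallelogram $e\ni x$ *supports* $x$ if its other three sites are sampled and are frozen in $A^x$. Let $J_x$ be the number of parallelograms supporting $x$. Let $\mathcal P$ be the set of parallelograms in $A$ whose four sites are regular. Let $M$ be the number of parallelograms in $A$ that support all four of their sites.

**Lemma 5.** $\ \nu\le|A\setminus F|-|\mathcal P|+\sum_{x\in A}J_x-3M$.

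*Proof.* Let $x\in A$ be regular. By (R3), the nonzero functionals $v_y$ with $y\in Y_x$ are independent. So for each $y\in Y_x$ that is not frozen in $A^x$, there is $f_y\in\mathcal K(A^x)$ equal to $1$ at $y$ and $0$ on the rest of $Y_x$. Extend it by $f_y(x)=0$. By (R1), it satisfies every equation of $A$ except that of the parallelogram through $x$ and $y$, which it violates.

*Parallelograms not contained in $F$.* Let $e\in\mathcal P$, $y\in e\setminus F$ and $x\in e\setminus\{y\}$. We claim that $f_y$ vanishes on $F$.

Take $a\in F\setminus\{x\}$. Every element of $\mathcal K(A^x)$ that vanishes on $Y_x$ extends by zero to an element of $\mathcal K(A)$. Hence $v_a$ is spanned by the functionals of $Y_x$. By (R3), $v_a=cv_{y'}$ for a single $y'\in Y_x$. If $f_y(a)\ne0$, then $y'=y$ and $c\ne0$. In that case $a\in F$ forces $y\in F$, a contradiction.

The equations of these parallelograms are therefore linearly independent on the space of functions vanishing on $F$. This gives
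$$\nu\le|A\setminus F|-\#\{e\in\mathcal P:e\not\subseteq F\}.\tag{10}$$

*Parallelograms contained in $F$.* A regular non-anchor $x\in A$ with $J_x=0$ is not frozen. To see this, choose in each triple a site $y$ that is not frozen in $A^x$. A suitably signed sum of the $f_y$, with its value at $x$ changed to $1$, belongs to $\mathcal K(A)$.

Suppose that $e\in\mathcal P$ lies in $F$ and supports none of its sites. Then each of its sites is an anchor or is supported by another parallelogram. Thus every function that vanishes at the anchors and satisfies all equations other than that of $e$ vanishes on $e$. But for $x\in e$, some $y\in e\setminus\{x\}$ is not frozen in $A^x$, and $f_y$ contradicts this.

So every $e\in\mathcal P$ contained in $F$ supports at least one site. Counting supports,
$$\sum_{x\in A}J_x\ge\#\{e\in\mathcal P:e\subseteq F\}+3M .$$
Together with (10), this proves the lemma. ∎

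### Step (4): Upper bound

By (7), Lemmas 3 and 4, and Cauchy–Schwarz, $\mathbb E|\mathcal P|=\frac{\lambda n}8Q_N(1)+o(n)$. A sampled site that is not frozen is a non-anchor with $J_x=0$. Lemma 5 therefore gives
$$\frac{\mathbb E\nu}n\le\big\langle(1-\theta)\mathbb P(J_x=0)+\mathbb EJ_x\big\rangle-\frac\lambda8Q_N(1)-\frac{3\,\mathbb EM}n+o(1).\tag{11}$$

For a set $B$ with specified anchors and a site $y\notin B$, let $g_B(y)=1$ if $y$ is frozen when added to $B$ as a non-anchor. Otherwise let $g_B(y)=\theta$. Thus $g_B(y)$ is the probability, over the anchor status of $y$, that $y$ is frozen in $B\cup\{y\}$. Put $g_B=1$ on $B$, and write $g=g_A$ and $b=\frac\lambda2T_Ng$.

Let $Y\subseteq Y'$ be fixed sets of bounded size. The anchor statuses are independent, and $A$ misses $Y'$ with probability $1-O(\pi)$. Hence
$$\mathbb P\big(\text{each }y\in Y\text{ is frozen in }(A\setminus Y')\cup\{y\}\ \big|\ Y\subseteq A\big)=\mathbb E\prod_{y\in Y}g(y)+O(\pi).\tag{12}$$

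When $Y=Y'=e$, this event implies that $e$ supports all four of its sites. By (7),
$$\mathbb EM\ge\frac{\lambda n}8\,\mathbb EQ_N(g)-o(n).\tag{13}$$

Next fix $k$. Let $Z_x$ count the ordered $k$-tuples of disjoint triples at $x$ whose union $Y$ satisfies the event in (12), with $Y'=Y\cup\{x\}$. By (7) and (12), $\mathbb EZ_x=\mathbb E\,b(x)^k+o(1)$. The disjointness requirement affects only $O(N^{2k-1})$ terms of the sum.

If $x$ is regular, (R1) and (R2) show that $Z_x$ equals the falling factorial $(J_x)_k$. Both quantities are always at most $D_x^k$. Lemmas 3 and 4 and Cauchy–Schwarz now give
$$\langle\mathbb E(J_x)_k\rangle=\mathbb E\langle b^k\rangle+o(1).$$
Since $0\le b\le\lambda/2$, the Bonferroni inequalities imply $\langle\mathbb P(J_x=0)\rangle=\mathbb E\langle e^{-b}\rangle+o(1)$.

Substituting these estimates and (13) into (11), and then using (5) and Lemma 2,
$$\mathbb E\nu/n\le\mathbb E\,\Phi_N(g)+o(1)\le V+o(1).$$

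With Step (1), this proves $\mathbb E\nu/n\to V$. Finally, resampling the state of site $x$ changes $\nu$ by at most $1+D_x$. Given $A^x$, a change has probability at most $2\pi$. The Efron–Stein inequality gives $\operatorname{Var}\nu=O(n)$, which completes the proof. ∎

## §3 Proof of Theorem 1

We return to the full system (1), over the field of Section 2.2.

### The number of frozen sites

We differentiate the dimension in the anchor rate, as in the area theorem of coding theory (Méasson et al., 2008). Write $\theta=1-e^{-\zeta}$. As in Step (1),
$$\frac{d}{d\zeta}\mathbb E\nu=-\mathbb E|A\setminus F|.$$
The right side is nondecreasing, so $\mathbb E\nu$ is convex in $\zeta$.

By (2), replacing $\zeta$ with $\zeta'$ adds $-(\zeta'-\zeta)\langle1-\phi\rangle$ to $\Psi(\phi)$. The difference quotient of $V$ therefore lies between the values of $-\langle1-\phi\rangle$ at maximizers for $\zeta$ and for $\zeta'$. Since $\lambda$ is noncritical, Lemma 1(i) shows that $V$ is differentiable at $\zeta$, with derivative $\alpha-1$.

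When convex functions converge pointwise, their derivatives converge along any sequence tending to a point where the limit is differentiable. Theorem 3 thus gives
$$\mathbb E|F|/n\to\alpha(\lambda,\theta)\quad\text{for any sequence of anchor probabilities tending to }\theta.\tag{14}$$

### Part (b)

Given the locations, $\mathbb E\hat c_{ij}=\eta(z_i-z_j)+\frac1p\sum_\ell\mu_\ell^2$. The second term is the same for all pairs. By Hoeffding's inequality,
$$\mathbb P\big(|\hat c_{ij}-\mathbb E\hat c_{ij}|\ge\Delta/4\big)\le2e^{-p\Delta^2/8}\le2n^{-3}.$$
So with probability $1-O(1/n)$, two pairs are tied exactly when their lags agree up to sign.

On this event, every valid nontrivial equation is recorded. An invalid equation could pass both tests only if $z_i-z_k=z_j-z_l$ and $z_i-z_l=z_j-z_k$. Adding these gives $2z_i=2z_j$, which is impossible. The algorithm therefore locates all of $F$, and (14) proves (b).

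### The example

There are $I<2N$ classes $\{h,-h\}$ of nonzero lags. Assign them the values $\kappa(h)=j/(8N^2)$, for $1\le j\le I$, by a uniformly random bijection. Set $\kappa(0)=1$ and, on the square, set $\kappa=0$ on the rest of $\mathbb Z^2$.

Since $\sum_{h\ne0}|\kappa(h)|\le1/2$, the function $\kappa$ is positive definite. Let the $G_\ell$ be independent centered Gaussian fields with this covariance. Put $q_\ell=\Lambda(G_\ell)$, where $\Lambda(t)=1/(1+e^t)$.

Then $\eta=\Gamma\circ\kappa$, where $\Gamma(r)=\operatorname{Cov}(\Lambda(G),\Lambda(G'))$ for standard normal variables with correlation $r$. Gaussian integration by parts, the bound $|\Lambda'(t)|\ge e^{-|t|}/4$, and Jensen's inequality give
$$\Gamma'(r)=\mathbb E\,\Lambda'(G)\Lambda'(G')\ge e^{-1.6}/16>1/100 .$$
Every model in this family is therefore $10^{-3}N^{-2}$-separated.

The genotype law depends on the locations and on $\kappa$ only through the matrix $(\kappa(z_i-z_j))$. Averaged over the bijection, the law of this matrix depends only on which pairs have equal lags up to sign. That pattern is determined by the valid equations $z_i+z_j=z_k+z_l$. For every $p$, we may therefore treat the estimator as a function of the valid equations, the anchors' locations, and independent randomness. It suffices to bound its accuracy averaged over the family.

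### A counting lemma

Condition on $m\le2n$, on which individuals are anchors, and on the independent randomness. The event $m>2n$ contributes $o(1)$ to the accuracy. The vector $z$ is now uniform on the $(N)_m\ge N^m/2$ injective tuples, for large $L$. We encode a set of equations by a basis, as in the counting of Freiman isomorphism classes (Green, 2005).

**Lemma 6.** *Fix a family of index quadruples, and let $\mathcal L$ be the set of valid equations in it. Suppose that $\hat z$ is a function of $\mathcal L$ and the anchors' locations. Consider the solutions of $\mathcal L$ in $\mathbb F^m$ that vanish at the anchors. Let $S$ be the rank, on this space, of the coordinate functionals of the individuals placed within $\rho L$. Then $\mathbb ES=o(n)$, uniformly in the family and the estimator.*

*Proof.* We may assume $\rho\ge1/L$. Let there be $a$ anchors. We encode each $z$ for which $S\ge s$ in three stages.

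First, list the anchors' locations, together with a set of $r$ equations of $\mathcal L$ forming a basis of its span modulo the anchor coordinates. These data determine $\mathcal L$. Indeed, a quadruple of the family is valid exactly when its linear form is spanned by these equations and the anchor coordinates, and the value thus forced is zero. The data therefore determine $\hat z$.

Second, list $s$ well-placed individuals with independent functionals, and give their locations. Each location has at most $(2\rho L+1)^2\le9\rho^2N$ possibilities.

Third, extend these functionals to a basis by a fixed rule, and give the locations of the $m-a-r-s$ additional individuals. This determines $z$.

It follows that
$$\mathbb P(S\ge s)\le\frac2{N^m}\sum_rN^a\,\frac{m^{4r}}{r!}\,2^m(9\rho^2N)^sN^{m-a-r-s}\le2^{m+1}e^{m^4/N}(9\rho^2)^s .$$
Since $m^4/N=O(n)$ and $\rho\to0$, the bound tends to zero at $s=\lceil\varepsilon n\rceil$, for each $\varepsilon>0$. ∎

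### Part (a)

Apply Lemma 6 with the family of all quadruples. Let $B$ be the set of well-placed individuals that are not frozen. Their functionals on $\mathcal K(A)$ have rank at most $S$.

Make each individual an additional anchor with probability $\delta$, and let $F^+$ be the new frozen set. We use the sampling argument of Karger (1998). Scan $B$ in order, and call an individual *new* if its functional is not spanned by those of the additional anchors met earlier in the scan. Each new individual becomes an anchor with probability $\delta$, and this can happen at most $S$ times. Every member of $B\setminus F^+$ is new. Hence
$$\mathbb E|B|\le\mathbb E|F^+\setminus F|+\mathbb ES/\delta .$$

Let $\delta\to0$ slowly enough that $\mathbb ES/\delta=o(n)$. The first term is $o(n)$ by (14). The average accuracy is thus at most $\mathbb E|F|/n+o(1)=\alpha+o(1)$, which proves (a).

### Part (c)

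For $m\le2n$ and large $L$, we have $\binom m2\le I$. We can therefore generate the covariance matrix in a different way. Give all pairs of individuals distinct random labels from the $I$ possible values, independently of $z$. Then let each class of pairs with a common lag take the label of its first pair. This produces the same distribution as before.

Call a pair *marked* if its own label would be retained by the threshold. The retained distances are determined by the labels and by the classes of the marked pairs. Condition on the labels, and apply Lemma 6 to the equations $z_i+z_j=z_k+z_l$ for which $\{i,k\}$ is marked. The valid equations of this family determine those classes.

There are $O(n)$ valid nontrivial equations in expectation, and each belongs to the family with probability $o(1)$. So $\mathcal L$ has expected rank $o(n)$. The number of well-placed non-anchors is at most $S+\operatorname{rank}\mathcal L$, whose expectation is $o(n)$. This proves (c). ∎
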